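# On self-concordant barriers for matrix power cones

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized power cone, a geometric mean of $n$ variables with exponents $\alpha_i$ bounds the Euclidean norm of a vector. Roy and Xiao proved that this cone has an $(n+1)$-self-concordant barrier. We replace the vector by an $r\times m$ matrix, $r\le m$, measured in the spectral norm. The standard composition rule then gives the parameter $n+r+1$. We construct a closed-form barrier with parameter $\max\{n,\ r+1+\sum_i(1-2r\alpha_i)_+\}$ and prove that it is optimal on two explicit ranges of exponents. In particular, the optimal parameter for equal exponents is $\max\{n,r+1\}$. We extend the construction to variables in arbitrary normal cones, to geometric means of positive definite matrices, and to systems of power constraints with shared variables.

## 1 Introduction

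Conic optimization minimizes a linear function over the intersection of an affine subspace with a convex cone $\mathcal K$. We take $\mathcal K$ to be *normal*, meaning that it is closed and pointed and has interior points. An interior-point method accesses $\mathcal K$ through a barrier, that is, a convex $C^3$ function $F$ on $\operatorname{int}\mathcal K$ that tends to infinity at the boundary. Following [17], we call $F$ a *$\nu$-self-concordant barrier* if

$$|D^3F(y)[h,h,h]|\le 2\,D^2F(y)[h,h]^{3/2} \tag{1}$$

and

$$F(\tau y)=F(y)-\nu\log\tau \tag{2}$$

for all $y\in\operatorname{int}\mathcal K$, all directions $h$ and all $\tau>0$. It is *optimal* if no self-concordant barrier for $\mathcal K$ has a smaller parameter $\nu$. Path-following methods reach accuracy $\epsilon$ in $O(\sqrt\nu\log(1/\epsilon))$ iterations, so the parameter determines their complexity bound.

Many explicit barriers for nonsymmetric cones come from the composition rule of Nesterov and Nemirovskii; see [17] and [16, Theorem 5.4.4]. One substitutes a concave map into a known barrier and adds a barrier for the domain of the map, so the two parameters add. This note shows that for a large family of cones built from geometric means, the sum can be replaced by the maximum.

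## 2 Self-concordant barriers for matrix power cones

Write $t_+=\max\{t,0\}$ and let $\Delta_n$ be the unit simplex in $\mathbb R^n$. For $\alpha\in\Delta_n$, put $\xi_\alpha(x)=\prod_i x_i^{\alpha_i}$, with $0^0=1$. For $1\le r\le m$, define the *matrix power cone*

$$\mathcal K_\alpha^{(n,r,m)}=\left\{(x,Z)\in\mathbb R^n_+\times\mathbb R^{r\times m}:\ \xi_\alpha(x)\ge\|Z\|\right\},$$

where $\|Z\|$ is the largest singular value.

Earlier work treats $r=1$. For the three-dimensional power cone ($n=2$, $m=1$), Nesterov [15] obtained the parameter 4 and Chares [3] lowered it to 3. Chares conjectured an $(n+1)$-self-concordant barrier for all $n$ and $m$, and Roy and Xiao [18] proved the conjecture. Recently, Zhang, Fu and Dai [19] showed that the three-dimensional cone with $\alpha=(c,1-c)$, $0<c\le 1/2$, has optimal parameter $3/(1+c)$.

For general $r$, the epigraph of the spectral norm has an $(r+1)$-self-concordant barrier [17], and composition with $\xi_\alpha$ gives $n+r+1$. Theorem 1 below gives $\max\{n,r+1\}$ for equal exponents, which is half as large when $n=r+1$. For $r=1$, the admissible weights $a_i=1+\alpha_i$ in Theorem 1 give exactly the barrier of Roy and Xiao, and the best admissible weights give the parameter $n+(2\max_i\alpha_i-1)_+$.

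Our parameter is not optimal for every $\alpha$. For the three-dimensional cone it equals $3-2c$, a value that Chares predicted numerically, and this exceeds the optimum of [19] when $c<1/2$. We do not determine the optimum outside the ranges stated in the theorems.

We extend Theorem 1 in three directions. First, each $x_i$ may range over an arbitrary normal cone with a given barrier (Theorem 2). For example, over positive semidefinite matrices $X$ of order $n$, the constraint $\det(X)^{1/n}\ge\|Z\|$ has optimal parameter $\max\{n,r+1\}$. The hypograph of $\det(X)^{1/n}$ was treated by Coey, Kapelevich and Vielma [4], with parameter $n+1$.

Second, the mean itself may be a matrix (Theorem 3). Let $\mathbb S^d$ be the real symmetric matrices of order $d$, and $\mathbb S^d_{++}$ the positive definite ones. Write $A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$. For $X=(X_1,\dots,X_n)\in(\mathbb S^d_{++})^n$ and positive $\alpha\in\Delta_n$, the *nested mean* is

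$$M(X)=\big(\cdots(X_1\#_{t_2}X_2)\cdots\big)\#_{t_n}X_n,\qquad t_i=\frac{\alpha_i}{\alpha_1+\dots+\alpha_i}.$$

The *Karcher mean* is the unique $M\succ0$ with $\sum_i\alpha_i\log(M^{-1/2}X_iM^{-1/2})=0$. Fawzi and Saunderson [7] showed that the constraint $Z\preceq X_1\#_{1/2}X_2$ has optimal parameter $3d$. In contrast, Theorem 3 gives $2d$ for the two-sided constraint $\pm Z\preceq X_1\#_{1/2}X_2$. To state it, for $Z\in\mathbb R^{rd\times md}$ define a block matrix and its Schur complement:

$$B(M,Z)=\begin{bmatrix}I_r\otimes M&Z\\ Z^T&I_m\otimes M\end{bmatrix},\qquad S(M,Z)=I_r\otimes M-Z(I_m\otimes M^{-1})Z^T.$$

Third, several constraints may share their variables (Theorem 4). As an application, take $1<p<\infty$ and $z\in\mathbb R^k$. The inequality $\|z\|_p\le t$ is commonly modeled by $|z_j|\le y_j^{1/p}t^{1-1/p}$ and $\sum_jy_j=t$ [3]. Let $c=\min\{1/p,1-1/p\}$. By [19], adding barriers for these $k$ power cones gives a parameter of at least $3k/(1+c)$. Condition (6) below holds with weight $1+(2/p-1)_+$ on each $y_j$ and weight $1+k(1-2/p)_+$ on $t$. The resulting parameter is $2k(1-c)+1$, which is smaller for every $k\ge2$.

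The precise statements follow.

**Theorem 1.** *Let $\alpha\in\Delta_n$ and $1\le r\le m$. Suppose that $a_1,\dots,a_n\ge1$ satisfy*

$$\sum_{i=1}^n(2r\alpha_i-a_i)_+\le r-1. \tag{3}$$

*Then*

$$F(x,Z)=-\log\det\left(I-\frac{ZZ^T}{\xi_\alpha(x)^2}\right)-\sum_{i=1}^na_i\log x_i$$

*is a $(\sum_ia_i)$-self-concordant barrier for $\mathcal K_\alpha^{(n,r,m)}$. The weights can be chosen so that the parameter is*

$$\max\Big\{n,\ r+1+\sum_{i=1}^n(1-2r\alpha_i)_+\Big\}. \tag{4}$$

*This value is optimal if $\sum_i\min\{1,2r\alpha_i\}\ge r+1$, and also if no $\alpha_i$ lies in $(0,\frac1{2r})$. For equal exponents, the optimal parameter is $\max\{n,r+1\}$.*

**Theorem 2.** *Let $\alpha\in\Delta_n$ and $1\le r\le m$. For each $i$, let $G_i$ be a $\nu_i$-self-concordant barrier for a normal cone $\mathcal K_i$. Put $g_i=\exp(-G_i/\nu_i)$ and $\xi(x)=\prod_ig_i(x_i)^{\alpha_i}$. If the weights $a_i\ge\nu_i$ satisfy (3), then*

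$$F(x,Z)=-\log\det\left(I-\frac{ZZ^T}{\xi(x)^2}\right)-\sum_{i=1}^na_i\log g_i(x_i)$$

*is a $(\sum_ia_i)$-self-concordant barrier for*

$$\operatorname{cl}\left\{(x,Z):\ x_i\in\operatorname{int}\mathcal K_i,\ Z\in\mathbb R^{r\times m},\ \xi(x)>\|Z\|\right\}.$$

*The weights can be chosen so that the parameter is*

$$\max\Big\{\sum_{i=1}^n\nu_i,\ r+1+\sum_{i=1}^n(\nu_i-2r\alpha_i)_+\Big\}. \tag{5}$$

*For $n=1$ this equals $\max\{\nu_1,r+1\}$, and it is optimal whenever $G_1$ is optimal for $\mathcal K_1$.*

**Theorem 3.** *Let $\alpha\in\Delta_n$ be positive, let $1\le r\le m$, and let $M$ be the nested mean or the Karcher mean. Put $a_i=\max\{1,(r+1)\alpha_i\}$. Then*

$$F(X,Z)=-\log\det S(M(X),Z)-\sum_{i=1}^n(a_i-r\alpha_i)\log\det X_i$$

*is a $(d\sum_ia_i)$-self-concordant barrier for*

$$\operatorname{cl}\left\{(X,Z)\in(\mathbb S^d_{++})^n\times\mathbb R^{rd\times md}:\ B(M(X),Z)\succ0\right\}.$$

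*If all $\alpha_i\le\frac1{r+1}$, or all $\alpha_i\ge\frac1{r+1}$, then the parameter equals $d\max\{n,r+1\}$ and is optimal.*

**Theorem 4.** *Let $\alpha^1,\dots,\alpha^k\in\Delta_n$, and let $Z_j$ range over $\mathbb R^{r_j\times m_j}$. Suppose that $a\in\mathbb R^n$ satisfies*

$$\sum_{i\in J}a_i\ \ge\ 1+\sum_{j=1}^kr_j\Big(2\sum_{i\in J}\alpha_i^j-1\Big)_+ \tag{6}$$

*for every nonempty $J\subseteq\{1,\dots,n\}$. Then*

$$F(x,Z_1,\dots,Z_k)=-\sum_{j=1}^k\log\det\left(I-\frac{Z_jZ_j^T}{\xi_{\alpha^j}(x)^2}\right)-\sum_{i=1}^na_i\log x_i$$

*is a $(\sum_ia_i)$-self-concordant barrier for the cone defined by $x\ge0$ and $\xi_{\alpha^j}(x)\ge\|Z_j\|$ for all $j$. The weights $a_i=\max\{1,\sum_j(r_j+1)\alpha_i^j\}$ always satisfy (6). If they all equal 1, the optimal parameter is $n$.*

## 3 Proofs of main results

We establish (1) by continuing the barrier to complex arguments and bounding its imaginary part. Continuations of this kind go back to Epstein [6]. He, Saunderson and Fawzi [10] used them to verify the hypothesis of the composition rule. Here they are applied to the whole barrier, and the composition rule is not used.

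Let $\mathbb C_+$ be the open upper half-plane. A function $A:(s_0,\infty)\to\mathbb S^d$ is a *Pick function* if it continues analytically to $\mathbb C_+$ with $\operatorname{Im}A\succeq0$. By polarization, this holds if and only if $v^TAv$ is a scalar Pick function for every real $v$. We use three classical facts [5, 8].

* **(P1)** Scalar Pick functions on $(s_0,\infty)$ are exactly the operator monotone functions there. Hence finite pointwise limits of Pick functions are Pick functions.
* **(P2)** A scalar Pick function has the form $f(\tau)=b+c\tau+\int_{(-\infty,s_0]}\big(\frac1{t-\tau}-\frac t{1+t^2}\big)d\mu(t)$, with $b$ real, $c\ge0$, $\mu\ge0$ and $\int(1+t^2)^{-1}d\mu<\infty$. Hence $f$ is concave on $(s_0,\infty)$, $c=\lim_{s\to\infty}f(s)/s$, and $\operatorname{Im}f(\tau)\ge c\operatorname{Im}\tau$.
* **(P3)** An analytic function on $\mathbb C_+$ with nonnegative imaginary part has a finite limit $f(s+\mathrm i0)$ for almost every real $s$. A bounded harmonic function on $\mathbb C_+$ also has such limits, and it is their Poisson integral.

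We prove six lemmas before turning to the theorems. The first represents a function by its boundary phase, as in Aronszajn and Donoghue [1]. It extends Güler's proof [9] that hyperbolic polynomials yield self-concordant barriers; in that case the phase counts roots.

**Lemma 1** (Phase criterion)**.** *Let $F$ be real analytic on an open convex cone $\Omega$ and satisfy (2). Fix $y\in\Omega$. Suppose that for every direction $h$ there is a real $s_1$ such that:*

1. *$sy+h\in\Omega$ for $s>s_1$, and the function $s\mapsto-F(sy+h)$ on $(s_1,\infty)$ has an analytic continuation $H$ to $\mathbb C_+$ with bounded imaginary part;*
2. *$\operatorname{Im}H(s+\mathrm i0)\ge\pi$ for almost every $s<s_1$.*

*Then $D^2F(y)\succeq0$ and (1) holds at $y$.*

*Proof.* Write $F^{(\ell)}=D^\ell F(y)[h,\dots,h]$ and $R_h(\tau)=H(\tau)-\nu\log\tau+F(y)$. By (2), we have $R_h(s)=F(y)-F(y+h/s)$ for large real $s$. By the identity theorem,

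$$R_h(\tau)=-\sum_{\ell\ge1}\frac{F^{(\ell)}}{\ell!}\,\tau^{-\ell} \tag{7}$$

for all $\tau\in\mathbb C_+$ of large modulus. The coefficients are real, so the bounded function $\eta_h(s)=\pi^{-1}\operatorname{Im}R_h(s+\mathrm i0)$ has compact support. By (P3), the functions $R_h(\tau)$ and $\int\eta_h(s)(s-\tau)^{-1}ds$ have the same imaginary part. Both vanish at infinity, so they coincide. Comparing their expansions gives

$$F^{(2)}=2\int s\,\eta_h(s)\,ds,\qquad F^{(3)}=6\int s^2\eta_h(s)\,ds. \tag{8}$$

Let $b=(s_1)_+$. The hypotheses give $\eta_h\ge1$ almost everywhere on $(0,b)$ and $\eta_h=0$ on $(b,\infty)$. In the same way, $\eta_{-h}\ge0$ almost everywhere on $(0,\infty)$. By (7), $R_{-h}(\tau)=\overline{R_h(-\bar\tau)}$ for large $|\tau|$, and hence on all of $\mathbb C_+$. Therefore $\eta_h(-s)=-\eta_{-h}(s)\le0$ for almost every $s>0$.

Put $Q(s)=2\int_0^st\,\eta_h(t)\,dt$, so that $Q(s)\ge s^2$ on $[0,b]$. From (8) we get $F^{(2)}\ge Q(b)\ge0$ and

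$$F^{(3)}\le3\int_0^bs\,Q'(s)\,ds\le3\int_0^bQ(s)^{1/2}Q'(s)\,ds=2Q(b)^{3/2}\le2\big(F^{(2)}\big)^{3/2}.$$

The same bound for $-h$ completes the proof. $\square$

Next we define the phase of a matrix. Let $\mathcal D$ be the set of invertible complex symmetric matrices $A$ with $\operatorname{Im}A\succeq0$. Let $\mathcal H$ be the set of complex symmetric matrices with $\operatorname{Im}A\succ0$. If $Av=\lambda v$, then $\|v\|^2\operatorname{Im}\lambda=v^*(\operatorname{Im}A)v$. Thus $\mathcal H\subset\mathcal D$, and matrices in $\mathcal D$ have their eigenvalues in the closed upper half-plane. The identity

$$\operatorname{Im}(-A^{-1})=A^{-1}(\operatorname{Im}A)(A^{-1})^*$$

shows that $A\mapsto-A^{-1}$ preserves both sets.

Using the logarithm with argument in $(-\pi/2,3\pi/2)$, define

$$L(A)=\operatorname{tr}\log A,\qquad\Theta(A)=\pi^{-1}\operatorname{Im}L(A).$$

The function $L$ is analytic near $\mathcal D$ and equals $\log\det$ on positive definite matrices. For $A\in\mathcal D$, the number $\Theta(A)$ lies between 0 and the order of $A$. If $A$ is also real, $\Theta(A)$ is its number of negative eigenvalues. Finally, put

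$$\psi(\theta)=\min\{\theta,(2\theta-1)_+\},\qquad\theta\ge0.$$

**Lemma 2** (Phase of a Schur complement)**.** *Let $M\in\mathcal D$ have order $d$, let $Z\in\mathbb R^{rd\times md}$, and suppose that $S=S(M,Z)$ is invertible. With $\theta=\Theta(M)$, we have*

$$\Theta(S)\ge r\theta-r\psi(\theta).$$

*Proof.* Since $Z$ is real, $\operatorname{Im}S\succeq I_r\otimes\operatorname{Im}M$, so $S\in\mathcal D$. By replacing $M$ with $M+\mathrm i\epsilon I$ and letting $\epsilon\downarrow0$, we may assume $M,S\in\mathcal H$. If $\theta\ge1$, the right-hand side is zero. So assume $\theta<1$, in which case it equals $r\min\{\theta,1-\theta\}$.

Take any $A\in\mathcal H$. Diagonalizing $\operatorname{Re}A$ and $\operatorname{Im}A$ simultaneously gives

$$A=T\operatorname{diag}(e^{\mathrm i\pi\phi_l})\,T^T,$$

with $\phi_l\in(0,1)$, $T$ real and $\det T>0$. Move $T$ to the identity through real invertible matrices. Along the path $\Theta$ is continuous and is constant modulo 2, so $\Theta(A)=\sum_l\phi_l$. For $0<t<1$, the matrix $A_t=\operatorname{Im}(e^{-\mathrm i\pi t}A)$ is congruent to $\operatorname{diag}(\sin\pi(\phi_l-t))$. Its number $n_+(A_t)$ of positive eigenvalues is therefore $\#\{l:\phi_l>t\}$, and

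$$\Theta(A)=\int_0^1n_+(A_t)\,dt.$$

Now let the $\phi_l$ belong to $M$. The corresponding numbers for $-M^{-1}$ are $1-\phi_l\ge1-\theta$. So for $0<t<1-\theta$ we have $(-M^{-1})_t\succ0$, and hence $S_t\succeq I_r\otimes M_t$. It follows that

$$\Theta(S)\ge r\int_0^{1-\theta}n_+(M_t)\,dt=r\sum_l\min\{\phi_l,1-\theta\}\ge r\min\{\theta,1-\theta\}.\qquad\square$$

For $\alpha\in\Delta_n$, we call $M:(\mathbb S^d_{++})^n\to\mathbb S^d_{++}$ an *$\alpha$-mean* if it has the following properties.

* **(M1)** $M$ is real analytic and positively homogeneous of degree one.
* **(M2)** For all $X\in(\mathbb S^d_{++})^n$ and $U\in(\mathbb S^d)^n$, the map $s\mapsto M(sX+U)$ is a Pick function on the half-line where it is defined.
* **(M3)** $\det M(X)=\prod_i(\det X_i)^{\alpha_i}$.

We denote the continuation in (M2) by $M(\tau X+U)$.

**Lemma 3.** *A map satisfying (M1) and (M2) is concave in the semidefinite order, and*

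$$\operatorname{Im}M(\tau X+U)\succeq(\operatorname{Im}\tau)\,M(X),\qquad\tau\in\mathbb C_+. \tag{9}$$

*The function $\xi_\alpha$ (with $d=1$), the nested mean and the Karcher mean are $\alpha$-means.*

*Proof.* Since $M(sX+U)/s\to M(X)$ as $s\to\infty$, inequality (9) follows from (P2). Also by (P2),

$$D^2M(X+U/s)[U,U]=s^3\frac{d^2}{ds^2}M(sX+U)\preceq0$$

for large $s$. Letting $s\to\infty$ proves concavity.

For $\xi_\alpha$, the argument of $\prod_i(\tau x_i+u_i)^{\alpha_i}$ is a convex combination of numbers in $(0,\pi)$. This gives (M2), and the other two properties are clear.

For the matrix means, we use the representation [13]

$$A\#_tB=\frac{\sin\pi t}{\pi}\int_0^1\big((1-u)A^{-1}+uB^{-1}\big)^{-1}u^{t-1}(1-u)^{-t}\,du,\qquad0<t<1.$$

Suppose that the maps $A$ and $B$ satisfy (M1) and (M2). By (9), their continuations take values in $\mathcal H$. So does $((1-u)A^{-1}+uB^{-1})^{-1}$, because $\mathcal H$ is convex and is preserved by $A\mapsto-A^{-1}$. The integral is a pointwise limit of positive combinations of these maps. Thus $A\#_tB$ satisfies (M2) by (P1), and it clearly satisfies (M1).

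By induction, (M1) and (M2) hold for every map built from $X_1,\dots,X_n$ by finitely many convex combinations and operations $\#_t$. This covers the nested mean, for which (M3) follows from $\det(A\#_tB)=(\det A)^{1-t}(\det B)^t$.

Lim and Pálfia [14] proved that, for $0<t<1$, the iteration $Y\mapsto\sum_i\alpha_i(Y\#_tX_i)$ converges from any $Y\succ0$ to a matrix $P_t(X)$. They also proved that $P_t(X)$ tends to the Karcher mean as $t\downarrow0$. Starting from $Y=X_1$ and applying (P1) twice gives (M2) for the Karcher mean. Its defining equation gives homogeneity, and taking the trace gives (M3). Finally, the Karcher mean minimizes

$$Y\mapsto\sum_i\alpha_i\|\log(Y^{-1/2}X_iY^{-1/2})\|_F^2.$$

This function is analytic in $(X,Y)$ and strongly geodesically convex in $Y$ [2, Chapter 6]. Its Hessian at the minimizer is therefore nonsingular, and the implicit function theorem gives analyticity. $\square$

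The next lemma is the source of all our upper bounds.

**Lemma 4.** *For $j=1,\dots,k$, let $M_j$ be an $\alpha^j$-mean on $(\mathbb S^d_{++})^n$ and let $Z_j$ range over $\mathbb R^{r_jd\times m_jd}$. Let $\Omega$ be the set of $(X,Z_1,\dots,Z_k)$ with all $X_i\succ0$ and all $B(M_j(X),Z_j)\succ0$. Suppose that*

$$a\cdot\kappa\ge1+\sum_jr_j\,\psi(\alpha^j\cdot\kappa)\qquad\text{for all nonzero }\kappa\in\{0,1,\dots,d\}^n. \tag{10}$$

*Put $b=a-\sum_jr_j\alpha^j$. Then $\operatorname{cl}\Omega$ is a normal cone, and*

$$F=-\sum_j\log\det S(M_j(X),Z_j)-\sum_ib_i\log\det X_i$$

*is a $(d\sum_ia_i)$-self-concordant barrier for it. The weights $a_i=\max\{1,\sum_j(r_j+1)\alpha_i^j\}$ satisfy (10).*

*Proof.* By Lemma 3, $\Omega$ is a nonempty open convex cone. Concavity and homogeneity bound each $M_j$ above by a linear map. So on $\operatorname{cl}\Omega$, the equation $X=0$ forces all $Z_j=0$, and $\operatorname{cl}\Omega$ is pointed.

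Abbreviate $S_j=S(M_j,Z_j)$. By (M3),

$$F=\sum_j\big(r_j\log\det M_j-\log\det S_j\big)-\sum_ia_i\log\det X_i.$$

This gives (2) with $\nu=d\sum_ia_i$. Each term of the first sum is nonnegative, since $S_j\preceq I_{r_j}\otimes M_j$. Moreover, (10) implies $a_i\ge1$. Hence $F\to\infty$ at boundary points where some $X_i$ is singular. At every other boundary point some $S_j$ is singular, and again $F\to\infty$.

We now verify the hypotheses of Lemma 1. Fix $y=(X,Z_1,\dots,Z_k)\in\Omega$ and $h=(U,W_1,\dots,W_k)$. Define real numbers $s_0\le s_1$ by

$$\{s:\ sX_i+U_i\succ0\text{ for all }i\}=(s_0,\infty),\qquad\{s:\ sy+h\in\Omega\}=(s_1,\infty).$$

Put $X_i(\tau)=\tau X_i+U_i$ and $M_j(\tau)=M_j(\tau X+U)$. Let $B_j(\tau)$ and $S_j(\tau)$ be the matrices $B$ and $S$ evaluated at $(M_j(\tau),\tau Z_j+W_j)$. For $\tau\in\mathbb C_+$, inequality (9) gives

$$\operatorname{Im}B_j(\tau)\succeq(\operatorname{Im}\tau)\,B(M_j(X),Z_j)\succ0.$$

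Thus $M_j(\tau)$ and $B_j(\tau)$ lie in $\mathcal H$. So does $S_j(\tau)$, because $-S_j(\tau)^{-1}$ is a principal submatrix of $-B_j(\tau)^{-1}$. Consequently

$$H(\tau)=\sum_jL(S_j(\tau))+\sum_ib_iL(X_i(\tau))$$

continues $-F(sy+h)$ from $(s_1,\infty)$ to $\mathbb C_+$, and its imaginary part is bounded.

Apply (P3) and polarization to $M_j$, $-M_j^{-1}$, $S_j$ and $-S_j^{-1}$. For almost every $s$, the limits $M_j(s+\mathrm i0)$ and $S_j(s+\mathrm i0)$ exist and lie in $\mathcal D$, and all $X_i(s)$ are invertible. Fix such an $s<s_1$. Then

$$S_j(s+\mathrm i0)=S\big(M_j(s+\mathrm i0),\,sZ_j+W_j\big),$$

and the second argument is real. Let $\kappa_i$ be the number of negative eigenvalues of $X_i(s)$, so that

$$\pi^{-1}\operatorname{Im}H(s+\mathrm i0)=\sum_j\Theta(S_j(s+\mathrm i0))+b\cdot\kappa. \tag{11}$$

We show that (11) is at least 1.

* *Case 1: $\kappa=0$.* Here $s_0<s<s_1$, so the matrices $S_j(s)$ are real. They are invertible, and one of them is not positive definite because $sy+h\notin\Omega$. That one has $\Theta\ge1$, and the others have $\Theta\ge0$.

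* *Case 2: $\kappa\ne0$.* By (M3) and the identity theorem, $L(M_j(\tau))=\sum_i\alpha_i^jL(X_i(\tau))$ on $\mathbb C_+$. Hence $\Theta(M_j(s+\mathrm i0))=\alpha^j\cdot\kappa$. By Lemma 2, (11) is at least $a\cdot\kappa-\sum_jr_j\psi(\alpha^j\cdot\kappa)$, which is at least 1 by (10).

Lemma 1 now shows that $F$ is convex and satisfies (1).

It remains to check the stated weights. Put $\theta_j=\alpha^j\cdot\kappa$. If all $\theta_j\le1/2$, then (10) reads $a\cdot\kappa\ge1$, which holds. Otherwise we use

$$(r+1)\theta\ge1+r\psi(\theta)\qquad\text{for }\theta\ge1/2.$$

Indeed, the difference of the two sides is $(r-1)(1-\theta)$ for $\theta\le1$ and $\theta-1$ for $\theta\ge1$. Summing over the indices with $\theta_j>1/2$ and using $a\cdot\kappa\ge\sum_j(r_j+1)\theta_j$ gives (10). $\square$

To reach arbitrary cones, we show that along a line every self-concordant barrier agrees to third order with a weighted barrier for an orthant. This restates Hildebrand's projective self-concordance condition [12] in the language of Gaussian quadrature.

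**Lemma 5.** *Let $G$ be a $\nu$-self-concordant barrier for a normal cone, $x$ an interior point and $u$ a direction. There are at most two pairs $(w_l,\lambda_l)$ of real numbers, with $w_l\ge1$ and $\sum_lw_l=\nu$, such that*

$$G(x+tu)=G(x)-\sum_lw_l\log(1+t\lambda_l)+o(t^3).$$

*Proof.* Let primes denote derivatives at $x$ along $u$. Define a linear functional $\Lambda$ on cubic polynomials in $\lambda$ by

$$\Lambda(1)=\nu,\qquad\Lambda(\lambda)=-G',\qquad\Lambda(\lambda^2)=G'',\qquad\Lambda(\lambda^3)=-G'''/2.$$

We must write $\Lambda$ as a combination of at most two point evaluations with weights at least 1. Differentiating (2) gives, at $x$, the identities $DG[x]=-\nu$, $D^2G[x,\cdot]=-DG$ and $D^3G[x,\cdot,\cdot]=-2D^2G$. So for $v=u-cx$ we have $D^2G[v,v]=\Lambda((\lambda-c)^2)$ and $D^3G[v,v,v]=-2\Lambda((\lambda-c)^3)$. Inequality (1) becomes

$$|\Lambda((\lambda-c)^3)|\le\Lambda((\lambda-c)^2)^{3/2}\qquad\text{for all }c\in\mathbb R. \tag{12}$$

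Put $\bar\lambda=\Lambda(\lambda)/\nu$ and $\mu_\ell=\Lambda((\lambda-\bar\lambda)^\ell)/\nu$. If $\mu_2=0$, then $\mu_3=0$ by (12), so $\Lambda$ is $\nu$ times evaluation at $\bar\lambda$. Taking $c=\bar\lambda+1$ in (12) gives $\nu\ge1$.

If $\mu_2>0$, let $\zeta_1<0<\zeta_2$ be the roots of $\zeta^2-(\mu_3/\mu_2)\zeta-\mu_2$. The probability distribution on $\{\zeta_1,\zeta_2\}$ with mean zero has second moment $\mu_2$ and third moment $\mu_3$. Hence $\Lambda$ is a combination of evaluations at $\lambda_l=\bar\lambda+\zeta_l$ with weights $w_l>0$. Taking $c=\lambda_2$ in (12) gives $w_1\le w_1^{3/2}$, so $w_1\ge1$. Taking $c=\lambda_1$ gives $w_2\ge1$. $\square$

For the lower bounds, let $\mathcal C_r=\{(t,z)\in\mathbb R\times\mathbb R^r:t\ge\|z\|_\infty\}$. The bound $r+1$ for a single copy of $\mathcal C_r$ is due to Hildebrand [11]. We need it for products.

**Lemma 6.** *For integers $d,q\ge0$, every self-concordant barrier for $\mathcal C_r^d\times\mathbb R^q_+$ has parameter at least $d(r+1)+q$.*

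*Proof.* We use the following case of Nesterov's bound [16, Section 5.4]; see also [7, Theorem 3.9]. Suppose that $v_l\in\mathcal K$, that $y=\sum_lv_l\in\operatorname{int}\mathcal K$, and that $y-\beta_lv_l\notin\operatorname{int}\mathcal K$ with $\beta_l>0$. Then $\nu\ge\sum_l1/\beta_l$.

In $\mathcal C_r$, take $v_0=(1,\mathbf 1)$ and $v_j=\epsilon(1,\mathbf 1-2e_j)$ for $j=1,\dots,r$. Their sum $(t,z)$ has $t=1+r\epsilon$, $t-z_j=2\epsilon$ and $t+z_j>0$, so it is interior. Subtracting $v_j$ makes $t-z_j$ vanish, and subtracting $(1+r\epsilon)v_0$ makes $t$ vanish. Use these vectors in each of the $d$ factors, together with the unit vectors of $\mathbb R^q_+$. This gives $\nu\ge d\big(r+\frac1{1+r\epsilon}\big)+q$. Now let $\epsilon\downarrow0$. $\square$

A self-concordant barrier keeps its parameter when restricted to a linear subspace that meets the interior of the cone. All sections below are of this kind. We also use two observations for $d=1$ and $M_j=\xi_{\alpha^j}$. The function in Lemma 4 is then the function in Theorem 4. Condition (10) is then condition (6), because $\psi(\theta)=(2\theta-1)_+$ on $[0,1]$.

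*Proof of Theorem 1.* For nonempty $J$, we have $\sum_{i\in J}a_i\ge1$, and (3) gives

$$\sum_{i\in J}a_i\ge2r\sum_{i\in J}\alpha_i-(r-1)=1+r\Big(2\sum_{i\in J}\alpha_i-1\Big).$$

So (6) holds with $k=1$, and Lemma 4 proves the first claim.

We choose the weights subject to general lower bounds $a_i\ge\nu_i$; here all $\nu_i=1$. Put $\delta_i=(2r\alpha_i-\nu_i)_+$ and $\delta=\sum_i\delta_i$, and set

$$a_i=\nu_i+\frac{(\delta-r+1)_+}{\delta}\,\delta_i, \tag{13}$$

with $a_i=\nu_i$ if $\delta=0$. The left side of (3) is then $\min\{\delta,r-1\}$. Also $\sum_ia_i=\sum_i\nu_i+(\delta-r+1)_+$. Since

$$\sum_i\nu_i+\delta=\sum_i\max\{\nu_i,2r\alpha_i\}=2r+\sum_i(\nu_i-2r\alpha_i)_+,$$

the sum of the weights equals (5), which is (4) when all $\nu_i=1$.

Let $q$ be the number of zero exponents. The section $Z=0$ is $\mathbb R^n_+$. The section given by $Z=[\operatorname{diag}(z)\ \ 0]$ and $x_i=t$ for all $i$ with $\alpha_i>0$ is $\mathcal C_r\times\mathbb R^q_+$. By Lemma 6, every barrier has parameter at least $\max\{n,r+1+q\}$.

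If $\sum_i\min\{1,2r\alpha_i\}\ge r+1$, then (4) equals $n$. If no $\alpha_i$ lies in $(0,\frac1{2r})$, then (4) equals $\max\{n,r+1+q\}$. In both cases it meets the lower bound. Equal exponents fall in the first case when $n\ge2r$ and in the second when $n\le2r$. $\square$

*Proof of Theorem 2.* Each $g_i$ is homogeneous of degree one. It is concave because $DG_i[u]^2\le\nu_iD^2G_i[u,u]$, which is the inequality $\mu_2\ge0$ in the proof of Lemma 5. Hence $\xi$ is concave and homogeneous. Normality of the cone, property (2) and the blow-up at the boundary follow as in Lemma 4.

Fix an interior point $(x,Z)$ and a direction $(u,W)$. Apply Lemma 5 to each $G_i$ at $x_i$ along $u_i$, obtaining pairs $(w_{il},\lambda_{il})$. Set

$$\tilde x_{il}(t)=g_i(x_i)(1+t\lambda_{il}),\qquad\tilde\alpha_{il}=\frac{w_{il}}{\nu_i}\alpha_i,\qquad\tilde a_{il}=\frac{w_{il}}{\nu_i}a_i.$$

The $\tilde\alpha_{il}$ sum to one, we have $\tilde a_{il}\ge w_{il}\ge1$, and

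$$\sum_{i,l}(2r\tilde\alpha_{il}-\tilde a_{il})_+=\sum_i(2r\alpha_i-a_i)_+\le r-1.$$

Let $\tilde F$ be the barrier of Theorem 1 with these exponents and weights. By Lemma 5,

$$\log g_i(x_i+tu_i)=\sum_l\frac{w_{il}}{\nu_i}\log\tilde x_{il}(t)+o(t^3).$$

Since $F$ is a smooth function of $Z$ and the numbers $\log g_i$, it follows that

$$F(x+tu,Z+tW)=\tilde F(\tilde x(t),Z+tW)+o(t^3).$$

The two sides therefore have the same second and third derivatives at $t=0$. As $\tilde x(t)$ is affine in $t$, convexity and (1) pass from $\tilde F$ to $F$. The weights (13) give the parameter (5).

For $n=1$, the value (5) is $\max\{\nu_1,r+1\}$. The section $Z=0$ is $\mathcal K_1$, which gives the lower bound $\nu_1$ when $G_1$ is optimal. Fix $\bar x$ with $g_1(\bar x)=1$. The section $x=t\bar x$, $Z=[\operatorname{diag}(z)\ \ 0]$ is $\mathcal C_r$, which gives the lower bound $r+1$. $\square$

*Proof of Theorem 3.* By Lemma 3, $M$ is an $\alpha$-mean, so the first claim is Lemma 4 with $k=1$. In either of the two stated ranges, $\sum_ia_i=\max\{n,r+1\}$.

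The section with $Z=0$ and all $X_i$ diagonal is $\mathbb R^{nd}_+$. On the section $X_1=\dots=X_n=\operatorname{diag}(t)$, $Z=[\operatorname{diag}(z)\ \ 0]$, with $t\in\mathbb R^d$ and $z\in\mathbb R^{rd}$, we have $M(X)=\operatorname{diag}(t)$. This section is therefore $\mathcal C_r^d$. Lemma 6 gives the lower bound $d\max\{n,r+1\}$. $\square$

*Proof of Theorem 4.* The claims about the barrier and the weights are Lemma 4 with $d=1$ and $M_j=\xi_{\alpha^j}$. The section $Z_1=\dots=Z_k=0$ is $\mathbb R^n_+$, so by Lemma 6 no barrier has parameter below $n$. $\square$
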